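\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Sc}{\mathcal S}
\newcommand{\vv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}

\title[Small-time reachable states of the Burgers equation]{States Reachable in Arbitrarily Small Time for the Viscous Burgers Equation with Localized Control in One, Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

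\begin{document}

\begin{abstract}
We study the scalar viscous Burgers equation with a fixed convection direction and a homogeneous Dirichlet condition in a smooth bounded domain of $\Rb^d$, $d\le3$. The control acts on an arbitrary Lipschitz open subset. We determine all states that can be approximately reached from a given $L^2$ datum in arbitrarily small time, and all data that can be driven exactly to a given $H^2$ steady state in arbitrarily small time. No smallness is assumed. In both cases the condition is that the target minus the datum lies in an explicit closed convex cone, which is different in each dimension. For $d=1$, nothing can be changed outside the control region. For $d=2$, the state can be changed freely on the segments in the convection direction that join two points of the control region inside the domain, and nowhere else. For $d=3$, it can in addition be raised downstream and lowered upstream of the control region, up to the wall, by exactly those amounts whose ratio to the distance travelled is non-increasing along each ray. The same cone decides whether the optimal quadratic cost of stabilization at rate $\omega$ is subexponential in $\omega$.
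\end{abstract}
\maketitle

\section{Introduction}
\noindent A linear parabolic equation can be driven to rest in any time by a control supported in any open set. For the Burgers equation this is true only near the target, in a neighbourhood that depends on the time allowed. In this article we describe exactly what a localized control can achieve when that time tends to zero.

\subsection{Model problem}
Let $\Omega\subset\Rb^d$, $d\in\{1,2,3\}$, be a bounded connected open set with $C^\infty$ boundary. Let $\Oc\subset\Omega$ be a non-empty open set with Lipschitz boundary, which may touch $\partial\Omega$. For $d=1$, this means a finite union of intervals with disjoint closures. Given $\vv\in\Rb^d\setminus\{0\}$, $\eta>0$, $\nu_0\in\Rb$ and $f,y_0\in L^2(\Omega)$, consider
\begin{equation}\label{eq:main}
\begin{aligned}
&y_t+y\,\vv\cdot\nabla y-\eta\Delta y+\nu_0y=f+u\one_{\Oc}\ \text{ in }(0,T)\times\Omega,\\
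&y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0\ \text{ in }\Omega,
\end{aligned}
\end{equation}
with control $u\in L^2((0,T)\times\Oc)$. These assumptions hold throughout. A \emph{steady state} is a time-independent solution $\bar y\in H^2(\Omega)\cap H^1_0(\Omega)$ for $u=0$. We want to find the set
\[
\Rc(y_0)=\{y_1\in L^2(\Omega)\mid y_j(T_j)\to y_1\text{ in }L^2(\Omega)\text{ for some }T_j\downarrow0\text{ and some controls }u_j\},
\]
where $y_j$ is the solution with control $u_j$. We also want to find all $y_0$ that can be driven exactly to $\bar y$ in every time $T>0$.

The answer involves the lines parallel to $\vv$, parametrized by $s=x\cdot\vv/|\vv|$. Such a line is \emph{regular} if it meets $\partial\Omega$ and $\partial\Oc$ in finitely many points, and at each of them the boundary concerned has a tangent plane transversal to $\vv$. By the area formula, almost every line is regular. For $d=1$ there is one line, and it is regular.

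A \emph{gap} is a connected component of the intersection of a regular line with $\Omega\setminus\ov\Oc$. Each end of a gap is of exactly one of two kinds. Beyond a \emph{control end} the line enters $\Oc$. Beyond a \emph{wall end} it leaves $\ov\Omega$. A control end belongs to $\Omega$, and a wall end does not belong to $\ov\Oc$.

Let $\Kc_d$ be the set of $m\in L^2(\Omega)$ that satisfy the condition in Table~\ref{tab} almost everywhere on each gap of almost every line. There is no condition on $\Oc$. The set $\Kc_d$ is a closed convex cone. It depends only on $\Omega$, $\Oc$ and the direction of $\vv$.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Ends of the gap & $d=1$ & $d=2$ & $d=3$\\
\hline\hline
two wall ends & $m=0$ & $m=0$ & $m=0$\\
\hline
one wall end and & $m=0$ & $m=0$ & $m=(s-s_*)\,\kappa(|s-s_*|)$ for some\\
one control end $s_*$ & & & non-increasing $\kappa\ge0$\\
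\hline
two control ends & $m=0$ & no condition & no condition\\
\hline
\end{tabular}
\medskip
\caption{Definition of $\Kc_d$. The function $\kappa$ may depend on the gap.}\label{tab}
\end{table}

\subsection{Literature survey}
Our starting point is the work of Akram \cite{Ak}, who stabilizes \eqref{eq:main} around a non-constant steady state with any prescribed rate $\omega$. The feedback comes from the Riccati equation of the linearized system, and the datum has to lie in a neighbourhood of $\bar y$ depending on $\omega$. For a related boundary problem, see \cite{TBR}.

In one dimension, Fursikov and Imanuvilov \cite{FI} prove local exact controllability. They also show, by a bound independent of the control, that approximate controllability fails. Guerrero and Imanuvilov \cite{GI} show that small-time global null controllability fails even if both ends of the interval are controlled. Fern\'andez-Cara and Guerrero \cite{FG} estimate the time an interior control needs for the worst datum of a given norm. Small-time global results hold when a spatially uniform force is available as an additional control \cite{Ch,Ma14,Ro}.

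The closest work in higher dimension is that of Imanuvilov and Puel \cite{IP}. For $d=2$ they obtain global null controllability by boundary controls when the uncontrolled boundary lies on one line parallel to $\vv$, and they show that some geometric condition is needed. The use of a large shear solution, in the spirit of Coron's return method \cite{Co}, goes back to their paper.

For inviscid convex conservation laws on a half-line, Ancona and Marson \cite{AM} characterize the attainable profiles by inequalities of Oleinik type \cite{Ol}. For the Burgers flux, their condition says that $m(s)/s$ is non-increasing. This is the condition that appears in the last column of Table~\ref{tab}, although our viscosity is fixed.

The works above on the viscous equation decide whether all data can be controlled. We know of no earlier description of the small-time reachable states of \eqref{eq:main} when the answer is negative.

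\subsection{Contributions}
Our main result, Theorem~\ref{th:main}, states that
\[
\Rc(y_0)=y_0+\Kc_d\qquad\text{for every }y_0\in L^2(\Omega),
\]
and that $y_0$ can be driven exactly to $\bar y$ in every positive time if and only if $\bar y-y_0\in\Kc_d$.

For example, let $\Oc$ be a ball with $\ov\Oc\subset\Omega$, and let $S$ be its shadow in the direction $\vv$, up to the wall. For $d=3$, the datum $\bar y-\lambda\one_S$ can be driven to $\bar y$ in any time, however large $\lambda>0$ is. The datum $\bar y+\lambda\one_S$ needs a positive minimal time, however small $\lambda>0$ is. For $d\le2$, both need a positive minimal time.

The theorem also shows where the linear theory of \cite{Ak} stops describing the non-linear system. For a fixed datum, the optimal value of the cost functional used there is subexponential in $\omega$ if $\bar y-y_0\in\Kc_d$, and is at least exponential otherwise (Corollary~\ref{cor:cost}). For the linearized system it is always subexponential.

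The role of the dimension can be seen from the jet $MG_t(\xi)$, where $G_t$ is the heat kernel in the $d-1$ variables $\xi$ transversal to $\vv$. Near its axis, this jet transports mass over a distance of order $M\int t^{-(d-1)/2}dt$. For $d=3$ the integral diverges at $t=0$, so a jet of small mass crosses the domain at once. The same threshold governs the removability of point singularities for $g_t=\Delta_\xi g-g^2$ \cite{BF}. We construct jets whose mass per unit length obeys the inviscid Burgers equation in the variable $\log t$. For $d=2$ a fast jet has large mass, and it must be cancelled by jets coming from the opposite side.

The necessity of the monotonicity condition rests on a local inequality of Oleinik type that is uniform in the control (Lemma~\ref{lem:ol}). Our controls are open-loop, and we give no bound on their size as $T\to0$.

\subsection{Organization}
Section~\ref{sec:pre} fixes notation and collects standard tools, which are proved in the appendix. Section~\ref{sec:obs} shows that the conditions in Table~\ref{tab} are necessary, and Section~\ref{sec:con} shows that they are sufficient. The main result and its consequences are in Section~\ref{sec:main}.

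\section{Preliminaries}\label{sec:pre}
\noindent After a rotation, and after replacing $y(t)$ by $|\vv|\eta^{-1}y(t/\eta)$, we may assume $\vv=e_1$ and $\eta=1$.

\medskip
\noindent\textbf{Notations.} We write $n=d-1$, $x=(s,\xi)\in\Rb\times\Rb^n$, and
\[
\Nc_0y=y_t+yy_s-\Delta y,\qquad \Nc y=\Nc_0y+\nu_0y,\qquad G_t(\xi)=(4\pi t)^{-n/2}e^{-|\xi|^2/4t}.
\]
The subscripts $t,s,\xi$ denote derivatives, except in $G_t$. The $L^2$ and $L^1$ norms in space are $\|\cdot\|$ and $\|\cdot\|_1$. For a compact time interval $I$ and an open set $D$, set $\Xc(D)=C(I;L^2(D))\cap L^2(I;H^1_0(D))$. Cut-off functions take values in $[0,1]$. We translate coordinates freely. We also use the \emph{reflection} $(s,y)\mapsto(-s,-y)$, which preserves the form of \eqref{eq:main} and of Table~\ref{tab}.

\medskip
\noindent\textbf{Nash's inequality.} For $e\in H^1_0(\Omega)$,
\begin{equation}\label{eq:nash}
\|e\|^{2+4/d}\le C\|\nabla e\|^2\|e\|_1^{4/d}.
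\end{equation}

\begin{Lemma}[Kato's inequality]\label{lem:kato}
Let $D$ be a bounded cylinder and let $e,\beta\in C(I;L^2(D))\cap L^2(I;H^1(D))$ satisfy $e_t+(\beta e)_s-\Delta e=F\in L^1(I\times D)$. Let $\Phi\ge0$ be smooth. Suppose that on each face of $D$ either $e=0$ or $\Phi=|\nabla\Phi|=0$. Then
\[
\frac{d}{dt}\int_D|e|\Phi\le\int_D|e|(\Phi_t+\beta\Phi_s+\Delta\Phi)+\int_D|F|\Phi .
\]
\end{Lemma}

\begin{Lemma}[well-posedness and contraction]\label{lem:wp}
Let $D\subset\Rb^d$ be bounded and open, and let $I=[0,T]$.
\begin{itemize}
\item[(a)] For $y_0\in L^2(D)$, $F\in L^2(I\times D)$ and $g\in C^\infty(I\times\Rb^d)$, there is a unique $y\in g+\Xc(D)$ with $\Nc y=F$ and $y(0)=y_0$. It is smooth on $I\times\ov\Omega$ if $D=\Omega$, $g=0$, and $y_0$ and $F$ are smooth with compact support.
\item[(b)] Two such solutions with the same $F$ and ordered data $y_0,g$ are ordered.
\item[(c)] If $y,\tilde y\in\Xc(D)$ and $\Nc y,\Nc\tilde y\in L^1(I\times D)$, then
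\begin{equation}\label{eq:L1}
\|y(t)-\tilde y(t)\|_1\le e^{|\nu_0|t}\Big(\|y(0)-\tilde y(0)\|_1+\int_0^t\|\Nc y-\Nc\tilde y\|_1\Big).
\end{equation}
\end{itemize}
\end{Lemma}

\noindent The constant in \eqref{eq:L1} does not depend on the size of $y$ and $\tilde y$. This allows us to work with very large approximate solutions.

\begin{Lemma}[smoothing]\label{lem:sm}
Let $b\in H^2(\Omega)\cap H^1_0(\Omega)$ and $0<\tau\le1$. If $y\in\Xc(\Omega)$ and $\Nc y=f$, then
\[
\|y(\tau)-b\|\le C\tau^{-d/4}\big(\|y(0)-b\|_1+\tau\|f-\Nc b\|\big),
\]
with $C$ independent of $y$ and $\tau$.
\end{Lemma}

\noindent The next result is dual to the observability inequality for the heat operator with bounded lower order coefficients; see \cite{FI,DFGZ}.

\begin{Proposition}[linear system]\label{pps:lin}
Let $b\in L^\infty(\Omega)$. There is $C>0$ such that, for $0<\tau\le1$ and $z_0\in L^2(\Omega)$, there exist $u$ and $z\in\Xc(\Omega)$ with
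\[
z_t+(bz)_s-\Delta z+\nu_0z=u\one_\Oc,\qquad z(0)=z_0,\qquad z(\tau)=0,
\]
and $\|u\|_{L^2((0,\tau)\times\Oc)}+\|z\|_{\Xc(\Omega)}\le e^{C/\tau}\|z_0\|$.
\end{Proposition}

\begin{Lemma}[local controllability]\label{lem:loc}
Let $\bar y$ be a steady state and $T>0$. Every $y_0$ in some $L^2$-neighbourhood of $\bar y$ can be driven to $\bar y$ in time $T$.
\end{Lemma}

\section{Obstructions}\label{sec:obs}
\noindent Fix $a\in C_c^\infty(\Omega)$. Let $\Sc(a,T)$ be the set of $y\in C^\infty([0,T]\times\ov\Omega)$ with $y(0)=a$, $y=0$ on $\partial\Omega$, and $\Nc y=0$ outside $\Oc$. In this section, constants may depend on $a$ but not on $T$ or on $y\in\Sc(a,T)$. Spatial neighbourhoods depend on the geometry only.

\subsection{One-sided estimates}
We use a barrier of Keller--Osserman type \cite{Ke,Os}.

\begin{Lemma}[barrier]\label{lem:bar}
Let $Z=[0,L)\times B$ with $B\subset\Rb^n$ an open ball, let $E\subset Z$ be compact, and let $C_0>0$. There are $K>0$ and $V\in C^\infty(Z)$ such that $V\ge0$, $V_s\ge0$, $V=0$ on $E$, $V\to\infty$ as $s\to L$ or $\xi\to\partial B$, and $W=V+Kt$ satisfies
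\begin{equation}\label{eq:bar}
W_t-\Delta W+W^2>C_0(1+W+W_s)\quad\text{in }[0,\infty)\times Z .
\end{equation}
\end{Lemma}
\begin{proof}
Take $V=V_1(s)+V_2(\xi)$, where $V_1,V_2\ge0$ vanish on the projections of $E$ and $V_1'\ge0$. Let $V_1=13(L-s)^{-2}$ near $L$ and $V_2=13\operatorname{dist}(\xi,\partial B)^{-2}$ near $\partial B$. Then $\frac12V_i^2-\Delta V_i-C_0|\nabla V_i|$ is bounded below. Since $W^2-C_0W\ge\frac12(V_1^2+V_2^2-C_0^2)$, any large $K$ will do.
\end{proof}

\begin{Lemma}[sign condition]\label{lem:sign}
Let $x_0$ belong to a gap. If its left end is a wall end, then $y\le a+Kt$ in a neighbourhood of $x_0$ for all $y\in\Sc(a,T)$. If its right end is a wall end, then $y\ge a-Kt$ in a neighbourhood of $x_0$.
\end{Lemma}
\begin{proof}
By reflection it suffices to treat the first case. Choose $Z$ as above with $x_0$ in its interior, $\ov Z\cap\ov\Oc=\emptyset$ and $(\{0\}\times\ov B)\cap\ov\Omega=\emptyset$. Let $E$ be a compact neighbourhood of $x_0$, and put $w=(1+s)W$. Then $ww_s\ge(1+s)W^2$. Hence, for $C_0$ depending only on $a$ and $\nu_0$,
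\[
\Nc(a+w)\ge(1+s)\big(W_t-\Delta W+W^2-C_0(1+W+W_s)\big)>0 .
\]
We have $a+w\ge y$ at $t=0$ and on $Z\cap\partial\Omega$, and $w\to\infty$ on the rest of $\partial(Z\cap\Omega)$. The maximum principle gives $y\le a+w$ in $Z\cap\Omega$, and $w\le(1+L)Kt$ on $E$.
\end{proof}

\begin{Lemma}[local Oleinik inequality]\label{lem:ol}
Let $[0,L]\times\{\xi_0\}$ lie in a gap whose right end is a wall end. There is a ball $B$ centred at $\xi_0$ with the following property. For each $\delta>0$ there are $\Lambda,K,T_0>0$ such that, for $T\le T_0$ and $y\in\Sc(a,T)$, the function $\zeta=y-a+2\delta$ satisfies
\begin{equation}\label{eq:ol}
\zeta\ge\delta,\qquad \zeta_s\le\frac{\zeta}{s-\Lambda t}+Kt\qquad\text{for }\Lambda t<s\le L,\ \xi\in B .
\end{equation}
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:sign} and compactness, there are $L'>L$ and a ball $B'$ centred at $\xi_0$ such that $[0,L']\times\ov{B'}\subset\Omega\setminus\ov\Oc$ and $\zeta\ge\delta$ on this set for $t\le T_0(\delta)$. Let $B$ be the concentric ball of half the radius.

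Put $b=a-2\delta$, so that $y=\zeta+b$, and put $\Lc=\partial_t+y\partial_s-\Delta$. Then $\Lc\zeta=\Delta a-(\nu_0+a_s)(\zeta+b)$. Differentiating in $s$ and using $\zeta\ge\delta$, we obtain
\begin{equation}\label{eq:Lz}
|\Lc\zeta|\le C\zeta,\qquad \Lc\zeta_s\le-\zeta_s^2+C(\zeta+|\zeta_s|).
\end{equation}
In the region where $\sigma=s-\Lambda t>0$, set $g=\zeta/\sigma$ and $R=\zeta_s-g$. A direct computation gives
\[
\Lc g=\frac{\Lc\zeta}{\sigma}+\frac{(\Lambda-b)g}{\sigma}-g^2+\frac{2R}{\sigma^2}.
\]
Where $R>0$ we have $\zeta_s^2-g^2\ge R^2$. Since $\sigma\le L'$ and $\zeta\le L'g$, at such points
\[
\Lc R\le-R^2+CR+\Big(C'-\frac{\Lambda-\|b\|_\infty}{L'}\Big)g\le-R^2+CR,
\]
once $\Lambda$ is large. Here $C'$ does not depend on $\Lambda$.

Take $W$ from Lemma~\ref{lem:bar} with $Z=[0,L')\times B'$, $E=[0,L]\times\ov B$ and $C_0=C+\|b\|_\infty$. As $\zeta W_s\ge0$, we have $\Lc W>-W^2+CW$. The difference $R-W$ is negative at $t=0$. It tends to $-\infty$ as $\sigma\to0$, as $s\to L'$ and as $\xi\to\partial B'$. At a first zero of $R-W$ we would have $R=W>0$ and $\Lc(R-W)\ge0$, which contradicts the two differential inequalities. Thus $R<W$, and $W=Kt$ on $E$.
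\end{proof}

\subsection{Rigidity in dimensions one and two}
In low dimension, a control that changes the state quickly on the gaps considered below leaves a large mass behind.

\begin{Lemma}[two dimensions]\label{lem:2d}
Let $d=2$ and let $x_0$ belong to a gap with a wall end. There is a neighbourhood $U$ of $x_0$ such that for each $N>0$ there are $C,T_0>0$ with
\[
\int_U|y(T)-a|^2\le CT\quad\text{whenever }T\le T_0,\ y\in\Sc(a,T)\text{ and }\|y(T)\|_1\le N .
\]
\end{Lemma}
\begin{proof}
By reflection, assume that the right end is a wall end. Apply Lemma~\ref{lem:ol} with $\delta=1$. After a translation we obtain a rectangle $[0,3\ell]\times[-2\ell,2\ell]$, with $x_0=(2\ell,0)$, on which $\zeta\ge1$ and $\zeta_s\le C\zeta$ for small $T$. There $e^{-Cs}\zeta$ is non-increasing in $s$, and \eqref{eq:Lz} gives
\begin{equation}\label{eq:abs}
\zeta_t+b\zeta_s-\Delta\zeta+C_1\zeta^2\ge0 .
\end{equation}

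\noindent\textbf{Step 1. The mass is bounded at all earlier times.} Suppose that $\int_{-\ell}^{\ell}\zeta(t_*,\ell,\xi)\,d\xi>N'$ for some $t_*\le T$. Choose $g_0\in C_c^\infty(-\ell,\ell)$ with $0\le g_0\le\zeta(t_*,\ell,\cdot)$ and $\int g_0=N'$. Let $g$ solve the Dirichlet heat equation on $(-2\ell,2\ell)$ with $g(t_*)=g_0$. Then $0\le g\le N'(t-t_*)^{-1/2}$.

The function $\varphi=\sin^2(\pi s/\ell)$ satisfies $\|b\|_\infty|\varphi'|-\varphi''\le C_2\varphi$. Therefore
\[
w=\exp\big(-C\ell-C_2(t-t_*)-2C_1N'\sqrt{t-t_*}\big)\,\varphi(s)\,g(t,\xi)
\]
satisfies the reverse of \eqref{eq:abs} in $(0,\ell)\times(-2\ell,2\ell)$. It vanishes on the boundary of this rectangle, and $w(t_*)\le\zeta(t_*)$ by the monotonicity in $s$. Hence $w(T)\le\zeta(T)$.

For $T\le T_0(N')$, the integral of $w(T)$ is at least $cN'$, with $c>0$ independent of $N'$. This contradicts $\|y(T)\|_1\le N$ if $N'$ is large in terms of $N$. Using the monotonicity once more, we conclude that $z=y-a$ satisfies
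\begin{equation}\label{eq:mass}
\int_{-\ell}^{\ell}|z(t,s,\xi)|\,d\xi\le C\qquad\text{for }0\le t\le T,\ \ell\le s\le3\ell .
\end{equation}

\noindent\textbf{Step 2. Energy estimate.} Let $\phi\in C_c^\infty((\ell,3\ell)\times(-\ell,\ell))$ be a cut-off equal to $1$ on a neighbourhood $U$ of $x_0$. Multiply $z_t+zz_s-\Delta z=-(az)_s-\nu_0z-\Nc a$ by $z\phi^4$ to obtain
\begin{equation}\label{eq:en}
\frac{d}{dt}\int z^2\phi^4+\int|\nabla z|^2\phi^4\le C\int_\Omega\big(|z\phi|^3+|z\phi|^2+1\big).
\end{equation}
For fixed $t$ and $s$, differentiate $|z|^{3/2}\phi^2$ in $\xi$ and use \eqref{eq:mass}:
\[
\sup_\xi|z|^3\phi^4\le C\Big(\int|z|^{1/2}\big(|z_\xi|\phi^2+|z|\phi\big)d\xi\Big)^2\le C\int\big(z_\xi^2\phi^4+z^2\phi^2\big)d\xi .
\]
By \eqref{eq:mass} again, $\int|z\phi|^4\le C\int(|\nabla z|^2\phi^4+|z\phi|^2)$. Young's inequality now reduces \eqref{eq:en} to $\frac d{dt}\int z^2\phi^4\le C$. Since $z(0)=0$, the proof is complete.
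\end{proof}

\noindent For $d=1$ we need all gaps. We use a crossing argument of Sturm type; compare \cite{Mat}.

\begin{Lemma}[one dimension]\label{lem:1d}
Let $d=1$, let $J$ be a compact interval in a gap, and let $N>0$. There are $C,T_0>0$ such that $|\int_J(y(T)-a)|\le CT$ whenever $T\le T_0$, $y\in\Sc(a,T)$ and $\|y(T)\|_1\le N$.
\end{Lemma}
\begin{proof}
Choose $[0,L]$ in the gap and $\ell>0$ with $J'=J+[-\ell,\ell]\subset(0,L)$. On $\Pi=[0,T]\times[0,L]$ there is a function $\Psi$ with $\Psi_s=y$, $\Psi(0,s)=\Psi_0(s):=\int_0^sa$, and
\[
\mathcal H\Psi:=\Psi_t+\tfrac12\Psi_s^2-\Psi_{ss}+\nu_0\Psi=0 .
\]
Let $V\ge0$ be smooth on $(0,L)$, zero on $J'$, and equal to $-3\log\min(s,L-s)$ near the ends. Put $k=(\|a\|_1+N+1)/\ell^2$. For $s_0\in J$ and $c\ge0$, set
\[
\Xi^-=\Psi_0-k(s-s_0)^2-ce^{-\nu_0t}-Kt,\qquad \Xi^+=\Xi^-+2Kt+V .
\]
Near the ends, $\frac12V'^2-V''$ dominates $|V'|$ and $V$. Hence, for $|\nu_0|T\le\frac12$ and $K$ large, independently of $s_0$ and $c$,
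\[
\mathcal H\Xi^-<0<\mathcal H\Xi^+,\qquad \mathcal H(\Psi_0+Kt+V)>0 .
\]
The last inequality gives $\Psi(T)\le\Psi_0+KT$ on $J$. It remains to show that $\Psi(T,s_0)\ge\Psi_0(s_0)-2KT$ when $3KT<1$.

Suppose not, and define $c>0$ by $ce^{-\nu_0T}=\Psi_0(s_0)-\Psi(T,s_0)-2KT$. Then $\Psi<\Xi^-$ at $(T,s_0)$. By the choice of $k$, we also have $\Psi>\Xi^+$ at $(T,s_0\pm\ell)$.

The function $e^{\nu_0t}(\Psi-\Xi^+)$ has no local maximum in $(0,T]\times(0,L)$ and tends to $-\infty$ on the lateral sides. So each component of $\{\Psi>\Xi^+\}$ meets $\{t=0\}$. Similarly, each component of $\{\Psi<\Xi^-\}$ meets a lateral side of $\Pi$, since it cannot meet $\{t=0\}$.

We obtain paths in $\{\Psi>\Xi^+\}$ from $(T,s_0\pm\ell)$ to the bottom of $\Pi$, and a path in $\{\Psi<\Xi^-\}$ from $(T,s_0)$ to a lateral side. The last path must meet one of the first two. This is impossible because $\Xi^-\le\Xi^+$.
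\end{proof}

\subsection{Necessity}
\begin{Proposition}\label{pps:nec}
Let $m\in L^2(\Omega)$. If solutions of \eqref{eq:main} satisfy $y_j(T_j)\to y_0+m$ in $L^1(\Omega)$ with $T_j\to0$, then $m\in\Kc_d$.
\end{Proposition}
\begin{proof}
Given $\eps>0$, choose $a\in C_c^\infty(\Omega)$ with $\|a-y_0\|_1<\eps$. Replace $y_0$ by $a$, $f$ by $0$, and $u_j$ by an element of $C_c^\infty((0,T_j)\times\Oc)$ within $1/j$ of it in $L^1$. Lemma~\ref{lem:wp} gives $\tilde y_j\in\Sc(a,T_j)$ with
\[
\limsup_{j\to\infty}\|\tilde y_j(T_j)-a-m\|_1\le2\eps .
\]
We apply the preceding lemmas to $\tilde y_j$, let $j\to\infty$, and then let $\eps\to0$.

For $d=1$, Lemma~\ref{lem:1d} gives $\int_Jm=0$ for every compact interval $J$ in a gap. For $d=2$, Lemma~\ref{lem:2d} gives $m=0$ almost everywhere near each point of a gap with a wall end. Countably many of these neighbourhoods cover all such gaps, so $m\in\Kc_2$.

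Let $d=3$. In the same way, Lemma~\ref{lem:sign} gives $m\le0$ on the gaps with a left wall end and $m\ge0$ on the gaps with a right wall end. Now let $s_1<s_2$ be rational, and let $[s_1,s_2]\times\{\xi_0\}$ lie in a gap with a right wall end. Test \eqref{eq:ol} with a non-negative test function, and let $j\to\infty$, $\delta\to0$ and $\eps\to0$, in this order. We get
\[
(s-s_1)\,m_s\le m\quad\text{in }\mathcal D'((s_1,s_2)\times B).
\]
So $m/(s-s_1)$ is non-increasing on $(s_1,s_2)$ for almost every $\xi\in B$. By countability, on almost every line this holds for all such rational pairs. Let $s_1$ and $s_2$ tend to the ends of the gap. This gives the condition in Table~\ref{tab} when the control end is on the left, and reflection gives the other case.
\end{proof}

\section{Construction of the controls}\label{sec:con}
\subsection{Auxiliary results}
Write $[g]=\|g\|_{L^1(\Omega\setminus\Oc)}$. For $m\in L^2(\Omega)$, define
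\[
\rho(m)=\sup_{a\in L^2(\Omega)}\ \lim_{T\downarrow0}\ \inf\big\{\|y(T')-a-m\|_1\ \big|\ 0<T'\le T,\ y\text{ solves \eqref{eq:main} for some }u,\ y(0)=a\big\}.
\]
Functions on $\Rb^d$ are restricted to $\Omega$ before $\rho$ is applied. By \eqref{eq:L1}, it is enough to take $a\in C_c^\infty(\Omega)$. Our goal is to show that $\rho=0$ on $\Kc_d$.

A \emph{chain} from $a$ to $a'$ is a finite sequence of pieces $Y\in\Xc(\Omega)$, defined on consecutive time intervals, with $\Nc Y\in L^2$. Its \emph{duration} is the total length of the intervals. Its \emph{defect} is the sum of the integrals $\int[\Nc Y]\,dt$ and of the sizes $[\,\cdot\,]$ of all jumps. The jumps include the one from $a$ to the first piece and the one from the last piece to $a'$.

\begin{Lemma}\label{lem:chain}
\begin{itemize}
\item[(a)] Suppose that for all $a\in C_c^\infty(\Omega)$ and $\eps>0$ there is a chain from $a$ to $a+m$ with duration less than $\eps$ and defect less than $\theta+\eps$. Then $\rho(m)\le\theta$.
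\item[(b)] We have $\rho(m)\le[m]$ and $\rho(m+m')\le\rho(m)+\rho(m')$.
\end{itemize}
\end{Lemma}
\begin{proof}
Consider a jump from $b$ to $b'$. Approximate $b$ and $b'$ in $L^1(\Omega)$ by elements of $C_c^\infty(\Omega)$, and join these by a piece $Y$ that is affine in time on a short interval. Then $\int[\Nc Y]\,dt$ is as close to $[b'-b]$ as we wish, and the remaining jumps are as small as we wish in $L^1(\Omega)$.

Do this at every jump, and use the control $u=\Nc Y|_\Oc$ on every piece. By \eqref{eq:L1}, the final error is at most $e^{|\nu_0|\eps}(\theta+\eps+\eps\|f\|_1)$. This proves (a). A single jump gives $\rho(m)\le[m]$. Subadditivity follows by concatenating controls and using \eqref{eq:L1}.
\end{proof}

\noindent Let $d\in\{2,3\}$. A \emph{tube} is a cylinder $(0,L)\times B$, with $B$ a ball, together with a number $l\in(0,L)$, such that
\[
\{0\}\times\ov B\subset\Oc,\qquad [0,l]\times\ov B\subset\Omega,\qquad(\{L\}\times\ov B)\cap(\ov\Omega\setminus\Oc)=\emptyset .
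\]
So a tube starts in $\Oc$ and ends either in $\Oc$ or outside $\ov\Omega$. For each tube we fix a cut-off $\vartheta\in C_c^\infty(0,L)$ that equals $1$ near every $s\in[0,L]$ for which $\{s\}\times\ov B$ meets $\ov\Omega\setminus\Oc$.

The next lemma says that a thin positive jet $y^*$ can be created from rest by acting in $\Oc$.

\begin{Lemma}[injection of a jet]\label{lem:inj}
Consider a tube and a ball $B_r\subset B$, whose centre we take as the origin. Let $M>0$ and $0<t_0<t_1\le r^2\le1$. Let $y^*$ be smooth and satisfy
\[
c_0MG_t\le y^*\le C_0MG_t\quad\text{on }[t_0,t_1]\times[0,L]\times\ov{B_r},
\]
where $c_0>0$. Suppose that $0<\alpha\le\frac18$ and $k>0$ satisfy
\begin{equation}\label{eq:rate}
\alpha\Big(\frac\lambda2-4\Big)+\frac{c_0Mt_0^{1-n/2}}{4\pi L}\,e^{-\lambda/4}\ge k\quad\text{for all }\lambda\ge0 .
\end{equation}
Then there is a piece $Y$ on $[t_0,t_1]$, vanishing outside $(0,L)\times B_r$, such that $0\le Y\le C_0MG_t$, $[Y(t_0)]=0$ and
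\begin{equation}\label{eq:inj}
\begin{aligned}
&\int_{t_0}^{t_1}[\Nc Y]\,dt+\big[(Y-y^*)(t_1)\one_{(0,l)\times B_r}\big]\\
&\quad\le C\Big(M\Big(\frac{t_0}{t_1}\Big)^k+Mt_1+\frac{(1+M)^2}{r}e^{-cr^2/t_1}+\int_{t_0}^{t_1}\!\!\int_{(0,L)\times B_r}|\Nc_0y^*|\,e^{|\xi|^2/8t}\Big).
\end{aligned}
\end{equation}
The constants $C,c>0$ depend only on the tube, $C_0$ and $\nu_0$.
\end{Lemma}
\begin{proof}
\textbf{Step 1. Definition of $Y$.} Take cut-offs $\chi_1,\chi_2,\chi_3$ in $\xi$, scaled with $r$. They equal $1$ on $B_{r/8},B_{r/4},B_{3r/4}$ and are supported in $B_{r/4},B_{r/2},B_r$, respectively. Take a cut-off $\vartheta_0$ on $[0,L]$, equal to $1$ near $0$, with $\operatorname{supp}\vartheta_0\times\ov B\subset\Oc$.

In $D=\Omega\cap((0,L)\times B_r)$, let $X$ solve $\Nc_0X=0$ with initial and boundary data $\vartheta_0\chi_2y^*$. Both $0$ and $C_0MG_t$ solve the same equation, so $0\le X\le C_0MG_t$ by Lemma~\ref{lem:wp}(b). Put $Y=\vartheta\chi_3X$, extended by zero. Then $Y\in\Xc(\Omega)$, $\Nc Y\in L^2$ and $[Y(t_0)]=0$.

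\medskip
\noindent\textbf{Step 2. The residual.} Outside $\Oc$,
\[
\Nc Y=\nu_0Y+(\chi_3^2-\chi_3)XX_s-2\nabla\chi_3\cdot\nabla X-X\Delta\chi_3 .
\]
For $|\xi|\ge r/2$ we have $X\le\theta:=CMr^{-n}e^{-cr^2/t_1}$, and the data of $X$ vanish there. Let $\phi(\xi)$ vanish on $B_{r/2}$, equal $1$ outside $B_{3r/4}$, and satisfy $|\nabla\phi|\le C/r$. Test the equation with $\phi^2X$. The convective term drops out, and
\[
\iint\phi^2|\nabla X|^2\le4\iint|\nabla\phi|^2X^2\le C\theta^2r^n .
\]
Hence $\iint\phi|\nabla X|\le C\theta r^{n+1}$, and $\int[\Nc Y]\,dt\le C(Mt_1+\theta^2r^{n+1}+\theta r^n)$. This is bounded by the right side of \eqref{eq:inj}.

\medskip
\noindent\textbf{Step 3. Convergence to $y^*$.} Fix $l_1\in(l,L)$ with $[0,l_1]\times\ov B\subset\Omega$. On $(0,l_1)\times B_{r/4}$, the difference $e=X-y^*$ vanishes at $s=0$ and satisfies
\[
e_t+(\beta e)_s-\Delta e=-\Nc_0y^*,\qquad\beta=\tfrac12(X+y^*)\ge\tfrac12c_0MG_t,\qquad|e|\le C_0MG_t .
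\]
Put $\lambda=|\xi|^2/t$, $\psi=\exp(\alpha\lambda)$ and $\Phi=(l_1-s)^2\chi_1\psi$. Since $n\le2$ and $\alpha\le\frac18$,
\[
\psi_t+\Delta\psi=\frac\alpha t\big(2n-(1-4\alpha)\lambda\big)\psi\le-\frac\alpha t\Big(\frac\lambda2-4\Big)\psi,\qquad
\beta\Phi_s\le-\frac{c_0MG_t}{L}\Phi .
\]
So \eqref{eq:rate} gives
\[
\Phi_t+\beta\Phi_s+\Delta\Phi\le-\frac kt\Phi+2\psi+\frac Ct\,\psi\,\one_{\{|\xi|\ge r/8\}} .
\]
We have $\int G_t\psi\,d\xi\le C$ and $\int_{|\xi|\ge r/8}G_t\psi\,d\xi\le Ce^{-cr^2/t}$. By Lemma~\ref{lem:kato}, $E=\int|e|\Phi$ satisfies $E(t_0)\le CM$ and
\[
E'\le-\frac ktE+CM+\frac{CM}te^{-cr^2/t}+C\int|\Nc_0y^*|\psi .
\]
Integration in time bounds the norm of $e(t_1)$ in $L^1((0,l)\times B_{r/8})$ as required. The region $|\xi|\ge r/8$ contributes at most $CMe^{-cr^2/t_1}$.
\end{proof}

\noindent We shall deposit mass on many parallel lines and let it diffuse. Let $Q$ be a cube in $\Rb^n$ with $\ov Q\subset B$. Divide it into $|Q|\delta^{-n}$ cubes of side $\delta$, with centres $\xi_i$. Fix a cut-off $\chi\in C_c^\infty(B)$ equal to $1$ near $\ov Q$. For $\tilde p\in C_c^\infty(0,l)$, put
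\[
\Sigma_\delta(t,s,\xi)=\tilde p(s)\chi(\xi)H(t,\xi),\qquad H=\delta^n\sum_iG_t(\xi-\xi_i).
\]

\begin{Lemma}[spreading]\label{lem:spr}
Let $a\in C_c^\infty(\Omega)$. For $0<\tau<T\le1$,
\[
\int_\tau^T\|\Nc(a+\Sigma_\delta)\|_1\,dt\le C\sqrt T+C\delta^n\int_\tau^Tt^{-n/2}dt,
\]
with $C$ independent of $\delta,\tau,T$. Moreover, $\lim_{T\to0}\lim_{\delta\to0}\|\Sigma_\delta(T)-\tilde p\,\one_{\Rb\times Q}\|_1=0$.
\end{Lemma}
\begin{proof}
The function $H$ solves the heat equation. It satisfies $\|H\|_1=|Q|$, $\|\nabla H\|_1\le Ct^{-1/2}$ and $H\le C(1+\delta^nt^{-n/2})$. Since $|\Nc(a+\Sigma_\delta)|\le C(1+H+|\nabla H|+H^2)$, the estimate follows. For fixed $T$, $H(T)$ is a Riemann sum for $G_T*\one_Q$, which gives the limit.
\end{proof}

\noindent To make room for the jets, fix a cut-off $\chi_0$ equal to $1$ on $B_1$ and supported in $B_2$, and put
\[
a_\delta=a\prod_i\big(1-\chi_0((\xi-\xi_i)/\delta^2)\big).
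\]
Then $a_\delta$ vanishes for $|\xi-\xi_i|\le\delta^2$, and
\begin{equation}\label{eq:ad}
\|a-a_\delta\|_1\le C\delta^n,\qquad\|\Nc a_\delta\|_1\le C\delta^{-4}.
\end{equation}

\subsection{Three dimensions}
Call $p\in C^\infty([0,\infty))$ \emph{admissible} if $p>0$, $sp'<p$, and $p$ is constant for large $s$. The second condition means $(s/p)'>0$. Hence a smooth function satisfying the first two conditions on a compact interval $[0,L_0]$ has an admissible extension.

\begin{Proposition}\label{pps:3d}
Let $d=3$. For every tube, every admissible $p$ and every square $Q$ with $\ov Q\subset B$,
\[
\rho\big(p\,\one_{(0,L)\times Q}\big)\le3(L-l)\|p\|_\infty|Q| .
\]
\end{Proposition}
\begin{proof}
\textbf{Step 1. The inviscid profile.} For $s\ge0$, the map $\theta\mapsto(\theta-s)/p(\theta)$ is a diffeomorphism from $[s,\infty)$ onto $[0,\infty)$. Indeed, the numerator $p-(\theta-s)p'$ of its derivative is a convex combination of $p$ and $p-\theta p'$, so it is positive. Thus, for $\sigma\le0$, the relation $s=\theta+\sigma p(\theta)$ defines a smooth function $\theta(\sigma,s)\ge s$. The function $\mu=p(\theta)$ solves
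\begin{equation}\label{eq:inv}
\mu_\sigma+\mu\mu_s=0\ \text{ on }(-\infty,0]\times[0,L],\qquad\mu(0,\cdot)=p,\qquad\inf p\le\mu\le\|p\|_\infty .
\end{equation}
There is $\sigma_0>0$ such that $\mu$ is constant for $\sigma\le-\sigma_0$. In particular, all derivatives of $\mu$ are bounded.

\medskip
\noindent\textbf{Step 2. A jet of small mass.} Put $M=r=\delta^2$ and $t_1=\delta^5$, and define
\[
\Gamma(t,\xi)=-\frac1{8\pi}\int_{1/2}^{1-M}\frac{G_{\lambda t}(\xi)}{1-\lambda}\,d\lambda .
\]
In the plane, $G_t^2=G_{t/2}/(8\pi t)$, and $G_{\lambda t}\le2G_t$ for $\frac12\le\lambda\le1$. Also $(\partial_t-\Delta)G_{\lambda t}=(\lambda-1)t^{-1}\partial_\lambda G_{\lambda t}$. Therefore
\begin{equation}\label{eq:Gam}
(\partial_t-\Delta)\Gamma=\frac{G_{(1-M)t}}{8\pi t}-G_t^2,\qquad|\Gamma|\le C|\log M|\,G_t .
\end{equation}
For $0<t\le t_1$, evaluate $\mu$ at $\sigma=\frac M{8\pi}\log(t/t_1)$ and set
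\[
y^*=M\mu\,G_t+M^2\mu\mu_s\,\Gamma .
\]
For small $\delta$ we have $\frac12(\inf p)MG_t\le y^*\le2\|p\|_\infty MG_t$. By \eqref{eq:inv} and \eqref{eq:Gam},
\begin{align*}
\Nc_0y^*+y^*_{ss}={}&M^2\mu\mu_s\frac{G_{(1-M)t}-G_t}{8\pi t}+M^3(\mu\mu_s)_\sigma\frac{\Gamma}{8\pi t}\\
&+M^3(\mu^2\mu_s)_s\,G_t\Gamma+M^4\mu\mu_s(\mu\mu_s)_s\,\Gamma^2 .
\end{align*}
By scaling, $\int|G_{(1-M)t}-G_t|e^{|\xi|^2/8t}d\xi\le CM$. So the right side has norm at most $CM^3|\log M|/t$ in $L^1(e^{|\xi|^2/8t}d\xi)$. It vanishes unless $\sigma\ge-\sigma_0$, and the integral of $dt/t$ over these times is $8\pi\sigma_0/M$. Since $|y^*_{ss}|\le CMG_t$, we obtain
\[
\int_0^{t_1}\!\!\int_{(0,L)\times\Rb^2}|\Nc_0y^*|\,e^{|\xi|^2/8t}\le CM^2|\log M|+CMt_1 .
\]

Because $n=2$, condition \eqref{eq:rate} does not involve $t_0$. It holds with $k=\alpha$ when $\alpha$ is small in terms of $M$, as one sees by treating $\lambda\le10$ and $\lambda\ge10$ separately. Choose $t_0$ so small that $(t_0/t_1)^k\le M$. Lemma~\ref{lem:inj} then gives a piece $Y$ for which the right side of \eqref{eq:inj} is $O(\delta^4|\log\delta|)$. Moreover, $|y^*(t_1)-\delta^2pG_{t_1}|\le C\delta^4|\log\delta|G_{t_1}$.

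\medskip
\noindent\textbf{Step 3. The chain.} Let $Y_i$ be the piece constructed around $\xi_i$. Given $\eps>0$, choose $\tilde p\in C_c^\infty(0,l)$ with $\|p-\tilde p\|_{L^1(0,l)}<\eps$. Use the pieces
\[
a_\delta+\sum_iY_i\ \text{ on }[t_0,t_1],\qquad a+\Sigma_\delta\ \text{ on }[t_1,T].
\]
The summands in the first piece have disjoint supports, and there are $|Q|\delta^{-2}$ jets. By Step 2 and \eqref{eq:ad}, the initial jump and the residual of the first piece tend to zero with $\delta$.

For the jump at $t_1$, use \eqref{eq:inj} where $s<l$ and the pointwise bound on $Y_i$ where $s>l$. This jump is at most $(\eps+2(L-l)\|p\|_\infty)|Q|+o(1)$. Since $\delta^2\log(1/t_1)\to0$, Lemma~\ref{lem:spr} bounds the residual of the second piece by $C\sqrt T+o(1)$.

Letting $\delta\to0$ and then $T\to0$, the final jump to $a+p\one_{(0,L)\times Q}$ is at most $(\eps+(L-l)\|p\|_\infty)|Q|$ in the limit. Lemma~\ref{lem:chain}(a) concludes the proof.
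\end{proof}

\subsection{Two dimensions}
Here we send one large jet from the left and two from the right. Together they form a shear flow with two vanishing moments, which diffusion removes quickly. This is the principle of well-prepared dissipation of \cite{Ma14,CMS}. While it lasts, the shear carries a smaller perturbation into the gap, as in Taylor dispersion \cite{Ta}.

\begin{Proposition}\label{pps:2d}
Let $d=2$, and consider a tube with $[l,L]\times\ov B\subset\Oc$. Then $\rho(p\,\one_{(0,L)\times Q})=0$ for every $p\in L^2(0,L)$ and every interval $Q$ with $\ov Q\subset B$.
\end{Proposition}
\begin{proof}
By Lemma~\ref{lem:chain}(b), we may assume that $p$ is a polynomial, of degree $N$ say. In Steps 1--3, $\delta$ is fixed, constants may depend on it, and we work around one point $\xi_i$, taken as the origin. We let a new parameter $h$ tend to zero, and set
\[
\gamma=\frac1{10(N+1)},\quad A=h^{-\gamma},\quad M=\frac Ah,\quad t_0=h^{2+3\gamma/2},\quad t_1=h^{2+\gamma},\quad t_2=h^{1/2}.
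\]
Note that $A^{2N}h^{1/4}\to0$.

\medskip
\noindent\textbf{Step 1. The shear and the perturbation.} The function
\[
U(t,\xi)=M\big(2G_t(\xi)-G_t(\xi-h)-G_t(\xi+h)\big)
\]
solves the heat equation, and
\begin{equation}\label{eq:U}
\|U(t)\|_{L^1(\Rb)}+t^{1/2}\|U(t)\|_\infty\le CM\min(1,h^2/t).
\end{equation}
In particular, $\int_0^\infty\|U\|_\infty dt\le CA$ and $\int_h^\infty\|U\|_\infty dt\le CAh^{1/2}$. Define $w_0=G_t$ and, for $1\le j\le N$,
\[
(\partial_t-\partial_\xi^2)w_j=-Uw_{j-1},\qquad w_j(t_0)=0 .
\]
Duhamel's formula and induction give
\begin{equation}\label{eq:wj}
|w_j|\le CA^jG_t,\qquad\int_{t_0}^{t_2}\|\partial_\xi w_j\|_{L^1(\Rb)}\,dt\le CA^jt_2^{1/2}.
\end{equation}
Put $c_j=\int w_j(h,\xi)\,d\xi$, so that $c_0=1$ and $|c_j|\le CA^j$. The function $w_j(h)-c_jG_h$ has mean zero, and its first absolute moment is at most $CA^jh^{1/2}$. Duhamel's formula on $[h,t_2]$ therefore gives
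\begin{equation}\label{eq:cj}
\|w_j(t_2)-c_jG_{t_2}\|_{L^1(\Rb)}\le CA^j(h/t_2)^{1/2}+CA^jh^{1/2}\le CA^jh^{1/4}.
\end{equation}

The operator $\sum_jc_j\partial_s^j$ is invertible on polynomials of degree at most $N$. Its inverse has the form $\sum_jc_j'\partial_s^j$ with $|c_j'|\le CA^j$. So there is such a polynomial $q$ with $\sum_jc_jq^{(j)}=\delta p$ and $|q^{(j)}|\le CA^{N-j}$ on $[0,L]$. Set
\[
w=\sum_{j=0}^Nq^{(j)}(s)\,w_j(t,\xi),\qquad y^*=U+w .
\]
Then $w_t+Uw_s=w_{\xi\xi}$ and $|w|+|w_s|+|w_{ss}|\le CA^NG_t$. Hence, for $t_0\le t\le t_2$,
\begin{equation}\label{eq:res2}
|\Nc_0y^*|=|ww_s-w_{ss}|\le CA^{2N}t^{-1/2}G_t .
\end{equation}
By \eqref{eq:U} and \eqref{eq:cj},
\begin{equation}\label{eq:end2}
\|y^*(t_2)-\delta pG_{t_2}\|_{L^1((0,L)\times\Rb)}\le CAh^{1/2}+CA^Nh^{1/4}\to0 .
\end{equation}

\medskip
\noindent\textbf{Step 2. The interval $[t_0,t_1]$.} Let $r=h/4$. For $|\xi|\le r$ and $t\le t_1$ we have $G_t(\xi\pm h)\le e^{-A/8}G_t(\xi)$. Also $A^N=o(M)$. So $MG_t\le y^*\le3MG_t$ in this region when $h$ is small.

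Take $\alpha=\frac18$ and $k=4/\gamma$. Since $Mt_0^{1/2}=A^{1/4}\to\infty$, condition \eqref{eq:rate} holds for small $h$. We have $M(t_0/t_1)^k=Ah$, $Mt_1=h$ and $r^2/t_1=A/16$. Together with \eqref{eq:res2}, this shows that the right side of \eqref{eq:inj} tends to zero.

Both ends of the tube lie in $\Oc$. So we can also apply the reflected form of Lemma~\ref{lem:inj}, with the same parameters, to the exact solutions $-MG_t(\xi\mp h)$ on $|\xi\mp h|<r$. Let $Y^{(1)}$ be the sum of the three pieces, whose supports are disjoint.

At time $t_1$, each of the three Gaussians, and also $w$, has $L^1$ norm $O(Me^{-cA})$ outside its own strip. Hence
\[
[Y^{(1)}(t_0)]=0,\qquad\int_{t_0}^{t_1}[\Nc Y^{(1)}]\,dt+\big[(Y^{(1)}-y^*)(t_1)\one_{(0,L)\times B}\big]\to0 .
\]

\medskip
\noindent\textbf{Step 3. The interval $[t_1,t_2]$.} Let $\phi\in C_c^\infty(-\delta^2,\delta^2)$ be a cut-off equal to $1$ near $0$, and put $Y^{(2)}=\vartheta(s)\phi(\xi)y^*$. Outside $\Oc$ and inside the tube,
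\[
\Nc Y^{(2)}=\phi\,\Nc_0y^*+\nu_0\phi y^*+(\phi^2-\phi)y^*w_s-2\phi'y^*_\xi-\phi''y^* .
\]
Where $\phi\ne1$, the functions $U$ and $U_\xi$ tend to zero uniformly for $t\le t_2$. So \eqref{eq:U}, \eqref{eq:wj} and \eqref{eq:res2} give
\[
\int_{t_1}^{t_2}[\Nc Y^{(2)}]\,dt\le CA^{2N}h^{1/4}+CAh|\log h|+o(1)\to0 .
\]
The jump from $Y^{(1)}$ to $Y^{(2)}$ tends to zero by Step 2.

\medskip
\noindent\textbf{Step 4. The chain.} Choose $\tilde p\in C_c^\infty(0,l)$ with $\|p-\tilde p\|_{L^1(0,l)}<\eps$. On $[t_0,t_1]$, $[t_1,t_2]$ and $[t_2,T]$, use the pieces
\[
a_\delta+\sum_iY_i^{(1)},\qquad a_\delta+\sum_iY_i^{(2)},\qquad a+\Sigma_\delta .
\]
Regard them as a chain from $a$ to $a+p\one_{(0,L)\times Q}$. By Steps 2 and 3, \eqref{eq:ad}, \eqref{eq:end2} and Lemma~\ref{lem:spr}, the upper limit of its defect as $h\to0$ is at most
\[
C\delta+C\sqrt T+2\eps|Q|+\|\Sigma_\delta(T)-\tilde p\,\one_{\Rb\times Q}\|_1 ,
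\]
where $C$ is now independent of $\delta$ and $T$. Let $\delta\to0$, then $T\to0$, then $\eps\to0$, and apply Lemma~\ref{lem:chain}(a).
\end{proof}

\subsection{Sufficiency}
\begin{Proposition}\label{pps:suf}
If $m\in\Kc_d$, then $\rho(m)=0$.
\end{Proposition}
\begin{proof}
For $d=1$ we have $[m]=0$, so let $d\ge2$. Extend $m$ by zero. Almost every $\xi_0$ has three properties: its line is regular; $m_0=m(\cdot,\xi_0)$ is in $L^2(\Rb)$ and satisfies Table~\ref{tab}; and $\xi_0$ is a Lebesgue point of $\xi\mapsto m(\cdot,\xi)\in L^1(\Rb)$. Fix such a point. For $g\in L^2(\Rb)$ with bounded support, put
\[
\rho_0(g)=\limsup_{|Q|\to0}|Q|^{-1}\rho\big(g(s)\one_Q(\xi)\big),
\]
where $Q$ runs over the cubes centred at $\xi_0$. We claim that $\rho_0(m_0)=0$.

By Lemma~\ref{lem:chain}(b), $\rho_0$ is subadditive and $\rho_0(g)\le\|g\|_{L^1(\Rb)}$. If the support of $g$ avoids the closures of the gaps, then $[g\one_Q]=0$ for small $Q$. By approximation, $\rho_0(g)=0$ whenever $g$ vanishes on the gaps. Hence $\rho_0(g)$ depends only on the values of $g$ on the gaps, and it suffices to treat $m_0\one_I$ for a single gap $I$ on which $m_0\ne0$.

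\medskip
\noindent\textbf{Case 1. Two control ends.} Choose a tube around the line with $\ov I\subset(0,L)$, such that the rest of the axis $[0,L]$ lies in $\Oc$ and $[0,L]\times\ov B\subset\Omega$. We may take $l$ as close to $L$ as we wish. For $d=2$, apply Proposition~\ref{pps:2d}.

For $d=3$, let $P$ be a polynomial. For a large constant $c$, the restriction of $P+c$ to $[0,L]$ has an admissible extension. Proposition~\ref{pps:3d} gives $\rho_0((P+c)\one_I)=0$, and its reflection gives $\rho_0(-c\one_I)=0$. Thus $\rho_0(P\one_I)=0$, and polynomials are dense in $L^1(I)$.

\medskip
\noindent\textbf{Case 2. One control end, $d=3$.} By reflection, let $I=(s_*,s^*)$ with $s_*$ the control end. By truncation and mollification, $m_0$ is a limit in $L^1(I)$ of functions $(s-s_*+2\eps)\kappa(s)$, with $\eps>0$ small and $\kappa$ smooth, positive and non-increasing on $\Rb$.

Move the origin to $s_*-\eps$. Such a function becomes $p=(s+\eps)\kappa$, and $sp'-p\le-\eps\kappa<0$ for $s\ge0$. We modify $p$ beyond $s^*+1$ to make it admissible. For any $l<s^*<L$ close enough to $s^*$, a small ball $B$ gives a tube. Proposition~\ref{pps:3d} yields $\rho_0(p\one_I)\le3(L-l)\|p\|_\infty$. Letting $L-l\to0$ gives $\rho_0(p\one_I)=0$, and the claim is proved.

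\medskip
By the Lebesgue point property, $\rho(m\one_{\Rb\times Q})=o(|Q|)$ at almost every $\xi_0$. Let $\eps>0$. Vitali's covering theorem gives finitely many disjoint cubes $Q_i$, in a fixed bounded set, such that $\rho(m\one_{\Rb\times Q_i})\le\eps|Q_i|$ and $\|m-\sum_im\one_{\Rb\times Q_i}\|_1\le\eps$. Lemma~\ref{lem:chain}(b) gives $\rho(m)\le C\eps$.
\end{proof}

\section{Main result}\label{sec:main}
\begin{Theorem}[states reachable in arbitrarily small time]\label{th:main}
Let $\Omega\subset\Rb^d$, $d\in\{1,2,3\}$, be a smooth bounded domain, and let $\Oc\subset\Omega$ be a non-empty Lipschitz open set. Let $\vv\ne0$, $\eta>0$, $\nu_0\in\Rb$ and $f,y_0\in L^2(\Omega)$.
\begin{itemize}
\item[(a)] We have $\Rc(y_0)=y_0+\Kc_d$.
\item[(b)] Let $\bar y\in H^2(\Omega)\cap H^1_0(\Omega)$ be a steady state. If $\bar y-y_0\in\Kc_d$, then for every $T>0$ there is $u\in L^2((0,T)\times\Oc)$ with $y(T)=\bar y$.
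\item[(c)] If $\bar y-y_0\notin\Kc_d$, then there are $\tau,\eps>0$ such that $\|y(t)-\bar y\|\ge\eps$ for all $t\in(0,\tau]$ and all controls.
\end{itemize}
\end{Theorem}
\begin{proof}
(a) Proposition~\ref{pps:nec} gives $\Rc(y_0)\subset y_0+\Kc_d$. Conversely, let $y_1-y_0\in\Kc_d$. By Proposition~\ref{pps:suf}, there are states $b_j$, reached from $y_0$ at times $T_j\to0$, with $b_j\to y_1$ in $L^1(\Omega)$. It remains to improve the convergence to $L^2$.

Let $z_j$ and $z$ be the uncontrolled solutions starting from $b_j$ and $y_1$. Given $\eps\in(0,1)$, choose $\tau<\eps$ with $\|z(t)-y_1\|<\eps$ on $[0,\tau]$. By Lemma~\ref{lem:sm} with $b=0$, the sequence $z_j(\tau/2)$ is bounded in $L^2(\Omega)$. By the energy estimate, $z_j$ is bounded in $L^2(\tau/2,\tau;H^1_0(\Omega))$. By \eqref{eq:L1}, $z_j\to z$ in $C([0,\tau];L^1(\Omega))$.

Now \eqref{eq:nash} gives $z_j\to z$ in $L^2((\tau/2,\tau)\times\Omega)$. So for large $j$ there is $t\le\tau$ with $\|z_j(t)-y_1\|<2\eps$ and $T_j+t<2\eps$. Hence $y_1\in\Rc(y_0)$.

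(b) By (a), before time $T/2$ we can enter the neighbourhood that Lemma~\ref{lem:loc} gives for the time $T/2$. We then reach $\bar y$ and stay there with $u=0$.

(c) This says that $\bar y\notin\Rc(y_0)$, which holds by (a).
\end{proof}

\noindent The feedback in \cite{Ak} minimizes an exponentially weighted quadratic functional along the linearized system. Its optimal value along the non-linear system \eqref{eq:main} is
\[
J_\omega(y_0)=\inf_u\int_0^\infty e^{2\omega t}\big(\|y(t)-\bar y\|^2+\|u(t)\|^2\big)dt\in[0,\infty].
\]
For the linearized system and $\omega\ge1$, Proposition~\ref{pps:lin} with $\tau=\omega^{-1/2}$ bounds the optimal value by $e^{C\sqrt\omega}\|y_0-\bar y\|^2$.

\begin{Corollary}[cost of rapid stabilization]\label{cor:cost}
If $\bar y-y_0\in\Kc_d$, then $\log(1+J_\omega(y_0))=o(\omega)$ as $\omega\to\infty$. Otherwise there is $c>0$ such that $J_\omega(y_0)\ge ce^{c\omega}$ for all $\omega>0$.
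\end{Corollary}
\begin{proof}
In the first case, Theorem~\ref{th:main}(b) gives $J_\omega\le C_Te^{2\omega T}$ for every $T>0$. In the second, Theorem~\ref{th:main}(c) gives $J_\omega\ge\frac12\tau\eps^2e^{\omega\tau}$.
\end{proof}

\begin{Corollary}[two extreme geometries]
\begin{itemize}
\item[(a)] Let $\Oc$ be convex with $\ov\Oc\subset\Omega$. For $d\le2$, the set $\Rc(y_0)$ consists of the states that agree with $y_0$ outside $\Oc$. For $d=3$ it is strictly larger, and it contains states $y_1$ with $y_0\notin\Rc(y_1)$.
\item[(b)] Let $d\in\{2,3\}$. Every $y_0\in L^2(\Omega)$ can be driven to $\bar y$ in every time if and only if $\vv$ is tangent to $\partial\Omega$ at each point of $\partial\Omega\setminus\ov\Oc$.
\end{itemize}
\end{Corollary}
\begin{proof}
(a) No gap has two control ends. For $d=3$, let $S$ be the union of the gaps whose left end is a control end. Then $\one_S\in\Kc_3$ and $-\one_S\notin\Kc_3$.

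(b) Under the tangency condition no gap has a wall end, so $\Kc_d=L^2(\Omega)$. If the condition fails at some point, then almost all points of $\Omega$ near it lie on gaps with a wall end on the same side. All elements of $\Kc_d$ are then non-negative there, or all are non-positive, so $\Kc_d\ne L^2(\Omega)$.
\end{proof}

\appendix
\section{}
\subsection{Proof of Lemmas~\ref{lem:kato} and~\ref{lem:wp}}
In the energy class, $(\beta e)_s$ and $yy_s$ are integrable in space and time. So the time derivatives belong to $L^2(I;H^{-1})+L^1$, and bounded, Lipschitz, piecewise $C^1$ functions of the unknown may be used in test functions, with the usual chain rule; see \cite{DP}.

Test the equation for $e$ with $\Phi\max(-1,\min(e/\eps,1))$. The term containing $|\nabla e|^2$ has the favourable sign. The convective term in which the derivative falls on the truncation is bounded by $C\iint_{\{0<|e|<\eps\}}|\beta||\nabla e|$, and this tends to zero with $\eps$. The remaining terms give Lemma~\ref{lem:kato}.

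With $\Phi=1$, the argument applies in any bounded open set, to $|e|$ if $e\in L^2(I;H_0^1)$ and to $e_+$ if $e_+\in L^2(I;H_0^1)$. Take $e=y-\tilde y$ and $\beta=(y+\tilde y)/2$. Gronwall's inequality gives parts (b) and (c) of Lemma~\ref{lem:wp}, and uniqueness in (a).

For existence, the function $e=y-g$ has to solve
\[
e_t+ee_s+(ge)_s-\Delta e+\nu_0e=F-\Nc g .
\]
Since $\int e^2e_s=0$ and $g$ is bounded, Galerkin's method and the Aubin--Lions lemma give a weakly continuous solution in $L^\infty(I;L^2)\cap L^2(I;H^1_0)$. Test with the truncation of $e$ at height $k$. The term $ee_s$ again contributes zero, and $k\to\infty$ gives the energy identity. So $\|e(t)\|$ is continuous and $e\in\Xc(D)$. For smooth, compactly supported data, the maximum principle and classical parabolic theory \cite{LSU} give a smooth solution. \qed

\subsection{Proof of Lemma~\ref{lem:sm}}
Put $e=y-b$, $F=f-\Nc b$ and $N=\|e(0)\|_1+\tau\|F\|$. By \eqref{eq:L1}, $\|e(t)\|_1\le CN$ on $[0,\tau]$, and we may assume $N>0$. Since $b$ is bounded, the energy identity gives
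\[
\frac d{dt}\|e\|^2+\|\nabla e\|^2\le C\|e\|^2+2\|F\|\|e\|.
\]
By \eqref{eq:nash}, $E=\|e\|^2/N^2$ satisfies $E'\le C(E+1)/\tau-cE^{1+2/d}$. For large $C_1$, independent of $\tau\le1$, the function $C_1t^{-d/2}$ is a supersolution on $(0,\tau]$. Hence $E(\tau)\le C_1\tau^{-d/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:loc}}
The result is classical \cite{FI}. We give a short proof by time iteration; see \cite{Ma26} for this type of argument.

Apply Proposition~\ref{pps:lin} with $b=\bar y$ and $z_0=y_0-\bar y$. Then $\Nc(\bar y+z)=f+u\one_\Oc+zz_s$. By \eqref{eq:L1}, the solution of \eqref{eq:main} with this control satisfies $\|y(\tau)-\bar y\|_1\le Ce^{2C/\tau}\|z_0\|^2$. Set $u=0$ on $(\tau,2\tau)$. Lemma~\ref{lem:sm} then gives $\|y(2\tau)-\bar y\|\le e^{C_1/\tau}\|z_0\|^2$.

Repeat this with $\tau_j=\tau/j^2$ for $j\ge1$, where $\tau=\min(1,T/4)$. The successive errors satisfy $\eps_j\le e^{C_1j^2/\tau}\eps_{j-1}^2$. Since $\sum j^22^{-j}=6$, we get $\eps_j\le e^{-2^j}$ as soon as $\eps_0=\|z_0\|\le e^{-1-6C_1/\tau}$. The norms of the controls are at most $e^{Cj^2/\tau}\eps_{j-1}$, so they are summable. The state equals $\bar y$ at the time $2\sum\tau_j<T$, and it stays there with $u=0$. \qed

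\begin{thebibliography}{99}
\bibitem{Ak} W. Akram, \emph{Feedback stabilization and finite element error analysis of viscous Burgers equation around non-constant steady state}, Comput. Math. Appl. \textbf{203} (2026), 100--131; arXiv:2406.01553.
\bibitem{AM} F. Ancona and A. Marson, \emph{On the attainable set for scalar nonlinear conservation laws with boundary control}, SIAM J. Control Optim. \textbf{36} (1998), 290--312.
\bibitem{BF} H. Brezis and A. Friedman, \emph{Nonlinear parabolic equations involving measures as initial conditions}, J. Math. Pures Appl. \textbf{62} (1983), 73--97.
\bibitem{Ch} M. Chapouly, \emph{Global controllability of nonviscous and viscous Burgers-type equations}, SIAM J. Control Optim. \textbf{48} (2009), 1567--1599.
\bibitem{Co} J.-M. Coron, \emph{Control and Nonlinearity}, Amer. Math. Soc., 2007.
\bibitem{CMS} J.-M. Coron, F. Marbach and F. Sueur, \emph{Small-time global exact controllability of the Navier--Stokes equation with Navier slip-with-friction boundary conditions}, J. Eur. Math. Soc. \textbf{22} (2020), 1625--1673.
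\bibitem{DFGZ} A. Doubova, E. Fern\'andez-Cara, M. Gonz\'alez-Burgos and E. Zuazua, \emph{On the controllability of parabolic systems with a nonlinear term involving the state and the gradient}, SIAM J. Control Optim. \textbf{41} (2002), 798--819.
\bibitem{DP} J. Droniou and A. Prignet, \emph{Equivalence between entropy and renormalized solutions for parabolic equations with smooth measure data}, NoDEA \textbf{14} (2007), 181--205.
\bibitem{FG} E. Fern\'andez-Cara and S. Guerrero, \emph{Null controllability of the Burgers system with distributed controls}, Systems Control Lett. \textbf{56} (2007), 366--372.
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{GI} S. Guerrero and O. Yu. Imanuvilov, \emph{Remarks on global controllability for the Burgers equation with two control forces}, Ann. Inst. H. Poincar\'e C \textbf{24} (2007), 897--906.
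\bibitem{IP} O. Yu. Imanuvilov and J.-P. Puel, \emph{On global controllability of 2-D Burgers equation}, Discrete Contin. Dyn. Syst. \textbf{23} (2009), 299--313.
\bibitem{Ke} J. B. Keller, \emph{On solutions of $\Delta u=f(u)$}, Comm. Pure Appl. Math. \textbf{10} (1957), 503--510.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'ceva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
\bibitem{Ma14} F. Marbach, \emph{Small time global null controllability for a viscous Burgers' equation despite the presence of a boundary layer}, J. Math. Pures Appl. \textbf{102} (2014), 364--384.
\bibitem{Ma26} F. Marbach, \emph{Time-iteration methods for controllability}, arXiv:2602.19272.
\bibitem{Mat} H. Matano, \emph{Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation}, J. Fac. Sci. Univ. Tokyo Sect. IA Math. \textbf{29} (1982), 401--441.
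\bibitem{Ol} O. A. Oleinik, \emph{Discontinuous solutions of non-linear differential equations}, Uspekhi Mat. Nauk \textbf{12} (1957), no.~3, 3--73.
\bibitem{Os} R. Osserman, \emph{On the inequality $\Delta u\ge f(u)$}, Pacific J. Math. \textbf{7} (1957), 1641--1647.
\bibitem{Ro} R. Robin, \emph{Small-time global null controllability of generalized Burgers' equations}, arXiv:2206.05931.
\bibitem{Ta} G. I. Taylor, \emph{Dispersion of soluble matter in solvent flowing slowly through a tube}, Proc. Roy. Soc. London A \textbf{219} (1953), 186--203.
\bibitem{TBR} L. Thevenet, J.-M. Buchot and J.-P. Raymond, \emph{Nonlinear feedback stabilization of a two-dimensional Burgers equation}, ESAIM Control Optim. Calc. Var. \textbf{16} (2010), 929--955.
\end{thebibliography}

\end{document}
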